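# Multi-Step Structural Complexity of Low Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A transition operator of rank $d$ can require arbitrarily many latent variables. This gap is the usual evidence that low rank MDPs are richer than latent variable models. We ask how much of it remains after $k$ steps of the dynamics. For $k\ge2$, it is known that $d^2$ latent variables suffice. Our main result is that further steps need not help: for every $2\le k\le(\log d)^{1/3}$, we construct a rank $d$ MDP whose $k$-step operator requires $d^{2-o(1)}$ latent variables. At constant total variation error the answer is different. The optimal exponent is then $1+\Theta(1/k)$, and it equals $k/(k-1)$ when the error is close to one. We also give nearly matching bounds under action repetition and under reachability.

## 1 Introduction

Many models in reinforcement learning (RL) generate the next state by first drawing a latent variable. Such models are normalized by construction and easy to sample from. Low rank MDPs generalize them by allowing features with negative entries. In the paper that introduced FLAMBE, Agarwal et al. (2020) showed that this generalization is substantial: some operators of rank $O(n^2)$ need $2^{\Omega(n)}$ latent variables.

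That separation concerns one transition. An agent that repeats an action, or predicts several steps ahead, sees a product of transitions. So we first ask how much of the separation survives in a product. Most of it is lost at the second step, where $d^2$ latent variables always suffice. One might expect each further step to remove more. The natural examples behave this way, and need about $d^{k/(k-1)}$ latent variables after $k$ steps.

We then ask whether the answer changes if the model only has to be accurate in expected total variation, which is the type of guarantee that FLAMBE provides.

| Operator | Earlier work | This paper |
|---|---|---|
| One step | unbounded | – |
| One step, $\eta$-reachable | at most $dK^2/\eta^2$ | $\tilde\Theta(dK/\eta)$ |
| $k$ steps | between $d^{k/(k-1)-o(1)}$ and $d^2$ | $d^{2-o(1)}$ |
| $k$ open-loop actions | – | $(Kd^2)^{1-o(1)}$ |
| $k$ steps, constant error | at most $d^2$ | $d^{1+\Theta(1/k)}$ |

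*Table 1: Worst-case number of latent variables for rank $d$, $K$ actions and fixed $k\ge2$. Parameter ranges appear in the formal statements. The earlier lower bound in the third row is derived in Section 3.*

**Our contributions.** We determine how far the separation extends over time.

1. **Exact representations.** The quadratic bound has the optimal exponent for every fixed number of steps. The lower bound holds even at inverse polynomial error. In matrix terms, for each $k\ge 2$ there are stochastic matrices with $\mathrm{rank}_+(A^k)=\mathrm{rank}(A)^{2-o(1)}$.
2. **Approximate representations.** At any constant error, the exponent decreases to one at rate $1/k$. Exact and approximate models therefore have the same worst-case exponent at two steps, and different exponents over longer windows.

## 2 Multi-step low rank MDPs

We consider episodic MDPs with $K$ actions and finite state spaces of arbitrary size. The MDP has *rank $d$* if each transition operator factorizes as $T_h(x'\mid x,a)=\langle\phi_h(x,a),\mu_h(x')\rangle$ with features in $\mathbb R^d$. The norm conditions of Agarwal et al. (2020) can always be met, by applying John's theorem to the row space of $T_h$ with the $\ell_1$ norm. Logarithms are in base two, and total variation is half the $\ell_1$ distance.

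**Definition 1** (Agarwal et al., 2020). The *latent variable dimension* $d_{\rm LV}(P)$ of a stochastic matrix $P$ is the least $r$ such that
$$P(x'\mid x)=\sum_{z=1}^r\psi(z\mid x)\,\nu(x'\mid z)$$
for some conditional distributions $\psi$ and $\nu$.

This is the nonnegative rank of $P$ (Cohen and Rothblum, 1993).

**Multi-step operators.** A *rank $d$ chain* is a sequence of stochastic matrices $P_1,\dots,P_k$ with compatible dimensions, each of rank at most $d$. We write $P_{1:h}=P_1\cdots P_h$. Any Markov policy in a rank $d$ MDP induces such a chain. Conversely, every such chain is a rank $d$ MDP with one action.

**Approximation goal.** For an initial distribution $\rho$, we say that $\hat P$ has *error* $\varepsilon$ if
$$\mathbb E_{x\sim\rho}\,\big\|\hat P(\cdot\mid x)-P_{1:k}(\cdot\mid x)\big\|_{\rm TV}\le\varepsilon. \tag{1}$$
Let $D_k^\varepsilon(d)$ be the least $r$ such that, for every rank $d$ chain of length $k$ and every $\rho$, some $\hat P$ with $d_{\rm LV}(\hat P)\le r$ satisfies (1). In particular, $D_k^0(d)$ is the largest possible value of $d_{\rm LV}(P_{1:k})$.

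## 3 Related work

Most work after FLAMBE improves its algorithmic guarantees (Uehara et al., 2022; Mhammedi et al., 2023; Modi et al., 2024). Ren et al. (2023) build practical methods on the latent variable subclass. Our results concern what that subclass can express, and they are not sample complexity bounds.

**Nonnegative rank.** The separation of Agarwal et al. (2020) rests on the theorem of Rothvoß (2017). Beasley and Laffey (2009) showed that nonnegative rank is unbounded already at rank three. They also bounded the nonnegative rank of a matrix square, and Proposition 1 below is essentially theirs. Ambainis et al. (2003) give a one-step separation that tolerates small total variation error.

The closest lower bound is due to Kwan et al. (2022), who construct a nonnegative $s\times s$ matrix $N$ with rank $s^{o(1)}$ and nonnegative rank $s^{1-o(1)}$. Their proof bounds the fractional cover number, which is multiplicative under tensor products (Karchmer et al., 1995). Applying $N$ to one of $k$ registers at each step therefore gives $D_k^0(d)\ge d^{k/(k-1)-o(1)}$. This is the best bound we can extract from earlier work. It settles the exponent for $k=2$, but tends to the trivial exponent as $k$ grows.

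**Techniques.** Our construction uses a squared polynomial that vanishes on multiples of an integer, as Kwan et al. (2022) do. We analyze it with the modular polynomial method (Frankl and Wilson, 1981; Alon et al., 1991). Using spheres to force unique paths goes back to Behrend (1946) and Ruzsa and Szemerédi (1978). The new ingredient is a schedule of interactions that keeps the zeros of every factor visible in the product. The approximate results use the soft covering argument (Wyner, 1975; Cuff, 2013) and a random version of the gap orthogonality problem (Sherstov, 2012).

## 4 Expressiveness over two steps

We start with two ways in which one transition constrains the next. All proofs are in the appendix.

**Proposition 1** (after Beasley and Laffey, 2009). *For every $k\ge2$, $D_k^0(d)\le d^2$.*

The second constraint involves reachability. Fix a latent variable representation of each $T_h$. We call these representations *$\eta$-reachable* if every latent value is drawn with probability at least $\eta$ under some policy. Agarwal et al. (2020) show that this forces $d_{\rm LV}(T_h)\le dK^2/\eta^2$. The correct dependence is linear in all three parameters.

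**Proposition 2.** *A rank $d$ MDP with $\eta$-reachable representations has $d_{\rm LV}(T_h)\le dK/\eta$ for all $h$.*

*Conversely, there is an absolute constant $C$ with the following property. Suppose that $K\ge2$, that $1/\eta$ is an integer, and that $s=dK/\eta$ satisfies $s\ge C$ and $(\log s)^C\le d$. Then some rank $d$ MDP with $\eta$-reachable representations has $d_{\rm LV}(T_h)\ge s/(C\log s)$ for some $h$.*

## 5 Main results

We now describe a chain for which Proposition 1 remains nearly tight over many steps.

### 5.1 Description of the construction

The chain consists of two rows of particles that pass through each other and collide in pairs. Its parameters are integers $q\ge2$ and $t\ge1$. Fix a prime $p\in[q^2,2q^2]$, and set
$$n=2kq^2,\qquad \mathcal B=\{0,\dots,q-1\}^n,\qquad s=|\mathcal B|=q^n,\qquad w(\tau)=\prod_{m=1}^n\Big(1-\frac{\tau}{mp}\Big)^2 .$$

**One collision.** Each particle takes a value in $\mathcal B$. For an integer $c$, the move from $(u,v)$ to $(u',v')$ has weight
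$$W_c(u,v;u',v')=\mathbf 1\{\langle u,v\rangle=c\}\cdot\mathbf 1\{u+v=u'+v',\ \|v\|^2=\|v'\|^2\}\cdot w(\langle u',v\rangle-c). \tag{2}$$
This matrix has $s^2$ rows, but its rank is only slightly larger than $s$. Its last factor depends only on the *outgoing* value of the first particle and the *incoming* value of the second.

**The schedule.** A configuration is $y=(u_1,\dots,u_t;v_1,\dots,v_{t+k})\in\mathcal Y=\mathcal B^{2t+k}$. At step $h$, each $u_i$ collides with $v_{i+h}$. Thus the set of collisions is
$$\mathcal E=\{(i,j):1\le i\le t,\ 1\le j-i\le k\},$$
and collision $(i,j)$ occurs at step $j-i$. Choose integers $c_{ij}$ that maximize the size of
$$\mathcal S=\{y\in\mathcal Y:\langle u_i,v_j\rangle=c_{ij}\text{ for all }(i,j)\in\mathcal E\},$$
and define
$$M_h(y,y')=\prod_{i=1}^tW_{c_{i,i+h}}(u_i,v_{i+h};u_i',v'_{i+h})\prod_{j\notin\{h+1,\dots,h+t\}}\mathbf 1\{v_j=v'_j\}.$$
To obtain $P_h$, normalize each nonzero row of $M_h$ and send each zero row to an absorbing state. We call $P_1,\dots,P_k$ the *collision chain*.

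### 5.2 Theoretical results

**Theorem 1.** *There is an absolute constant $C$ such that, for all large $d$, all $2\le k\le(\log d)^{1/3}$ and all $0\le\varepsilon\le d^{-4k-7}$,*
$$d^{\,2-C/\log\log d}\ \le\ D_k^\varepsilon(d)\ \le\ d^2 .$$

Adding a clock modulo $k$ to the state multiplies the rank by at most $k$. So the same exponent holds for powers of a single stochastic matrix.

The theorem extends to controlled dynamics. Let $T^{(k)}$ map a state and a sequence of $k$ actions, chosen in advance, to the law of the state $k$ steps later.

**Corollary 1.** *Every rank $d$ MDP has $d_{\rm LV}(T^{(k)})\le Kd^2$ for $k\ge2$. For large $d$, $2\le k\le(\log d)^{1/3}$ and $K\le d$, some rank $d$ MDP has*
$$d_{\rm LV}(T^{(k)})\ge (Kd^2)^{1-O(1/\log\log d)},$$
*even on the rows that repeat a single action.*

Repeating each action twice therefore turns any low rank MDP into a latent variable model of polynomial size. In the worst case, no fixed number of further repetitions improves the exponent.

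At constant error, additional steps do help.

**Theorem 2.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$, and let $j=\lceil\varepsilon(k-1)\rceil$. There is a constant $C=C(k,\varepsilon)$ such that, for all large $d$,*
$$\frac{d^{\,1+1/(k-1)}}{(\log d)^C}\ \le\ D_k^\varepsilon(d)\ \le\ C\,d^{\,1+1/j}.$$

The two exponents agree when $\varepsilon>1-1/(k-1)$, which covers every $\varepsilon$ when $k=2$. In general, their excesses over one differ by a factor of at most $1/\varepsilon$.

**Challenges in the analysis.** Our exact lower bound relies on zero entries, and multiplication tends to fill these in. A rank $d$ chain that keeps about $d^2$ states in use must spread a typical state over about $d$ successors. After three steps there are already far more paths than pairs of endpoints. An entry of the product vanishes only if all of its paths are blocked.

The schedule lets us reason about all paths at once. Given a path, consider the collision $(i,j)$ with the largest $i+j$ among those that change anything. Its outgoing $u_i$ appears in the final state, and its incoming $v_j$ appears in the initial state. These are exactly the two arguments of the polynomial in (2). Hence congruences between the endpoints can rule out every nonconstant path.

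This argument uses transitions of small probability, and Theorem 2 shows that this is unavoidable. Along a typical path, the current state holds at most about $\log d$ bits of information on the initial state. Some step loses only a small part of this information, and the states at that step can be subsampled.

## 6 Discussion

The advantage of signed features over latent variables is unbounded for one step and quadratic for any larger fixed number of steps. At constant error, its exponent decays to one.

Two quantitative questions are left open here. We do not know whether the exponent $k/(k-1)$ is correct at every constant error, or how far beyond $(\log d)^{1/3}$ steps the quadratic gap persists. For infinite products, Tikuisis (2011) gives a qualitative result in the opposite direction: every finite-dimensional directed ordered vector space with Riesz interpolation is an inductive limit of simplicial ones of the same dimension.

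## Appendix A: Proofs for the structural results

**Proof of Proposition 1.** Since $P_{1:k-1}$ has rank at most $d$, it suffices to treat $k=2$. Write $P_h(x'\mid x)=\langle\phi_h(x),\mu_h(x')\rangle$. By Carathéodory's theorem for cones in $\mathbb R^{d\times d}$, there are at most $d^2$ states $y_i$ and weights $\omega_i\ge0$ with
$$\sum_y\mu_1(y)\phi_2(y)^\top=\sum_i\omega_i\,\mu_1(y_i)\phi_2(y_i)^\top .$$
Hence $P_{1:2}(x'\mid x)=\sum_i\omega_iP_1(y_i\mid x)P_2(x'\mid y_i)$. Summing over $x'$ shows that $\psi(i\mid x)=\omega_iP_1(y_i\mid x)$ is a distribution. ∎

**Proof of Proposition 2.** Let $m(x)=\max_{\tilde x,\tilde a}T_{h-1}(x\mid\tilde x,\tilde a)$, or let $m$ be the initial distribution if $h=0$. Every policy has $\Pr[x_h=x]\le m(x)$, and $\sum_xm(x)\le d$ by Lemma 6. So each latent value $z$ of $T_h$ satisfies
$$\eta\le\sum_{x,a}m(x)\,\psi(z\mid x,a).$$
Summing over $z$ shows that there are at most $dK/\eta$ such values.

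For the converse, start with a deterministic binary tree that has $d$ leaves, all at the same depth. From leaf $i$, move to a uniformly random state $(i,j)$ with $1\le j\le1/\eta$. These operators have rank at most $d$. They also have representations in which every latent value can be reached with probability one.

The last operator is the matrix $N$ of Lemma 4 with $\delta=1/4$, with its $s$ rows indexed by the triples $(i,j,a)$. Its rank is at most $d$. Using $(i,j,a)$ itself as the latent variable gives an $\eta$-reachable representation. Finally, Lemma 5 with $k=1$ and zero error gives $d_{\rm LV}(N)=\Omega(s/\log s)$. ∎

## Appendix B: Analysis of the collision chain

Throughout this appendix we assume that
$$(nq^2)^k\le2^n, \tag{3}$$
which we verify when setting the parameters. Inner products between elements of $\mathcal B$ take at most $nq^2$ values. Since $|\mathcal E|=kt$, the pigeonhole principle gives
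$$|\mathcal S|\ge s^{2t+k}(nq^2)^{-kt}\ge s^{2t}\,2^{-nt}. \tag{4}$$

We also need three properties of $w$:
$$w(0)=1,\qquad w(p)=w(2p)=\dots=w(np)=0,\qquad 0\le w\le1\ \text{ on }[0,np].$$
For the last one, if $\xi\in[j,j+1]$ with $0\le j<n$, then $\prod_{m=1}^n|m-\xi|\le j!\,(n-j)!\le n!$.

**Lemma 1.** *The matrix $W_c$ has the following properties.*

1. *Its entries lie in $[0,1]$, and $W_c(u,v;u,v)=1$ whenever $\langle u,v\rangle=c$.*
2. *If $W_c(u,v;u',v')>0$ and $\langle u',v\rangle\equiv c\pmod p$, then $(u',v')=(u,v)$.*
3. *Its rank is at most $2^{5n}s$.*

*Proof.* Suppose that both indicators in (2) equal one. Substituting $v'=v+(u-u')$ into $\|v'\|^2=\|v\|^2$ gives
$$\langle u',v\rangle-c=\langle u'-u,v\rangle=\tfrac12\|u-u'\|^2\in[0,np].$$
The first claim follows. For the second, the only multiple of $p$ in $[0,np]$ at which $w$ is nonzero is $0$. So $u'=u$, and then $v'=v$.

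For the third claim, $W_c$ is the entrywise product of three matrices. The first depends only on the row, so it has rank at most one. The second tests equality of $(u+v,\|v\|^2)$, which takes at most $2^ns\cdot nq^2\le2^{2n}s$ values. Each row of the third is a polynomial of degree at most $2n$ in the $n$ coordinates of $u'$, so its rank is at most $\binom{3n}{n}\le2^{3n}$. Rank is submultiplicative under entrywise products. ∎

Up to reordering coordinates, $M_h$ is a tensor product of $t$ collision matrices and an identity matrix of size $s^k$. Normalizing rows preserves rank, and the absorbing state adds at most one. Therefore
$$\mathrm{rank}(P_h)\le 2^{5nt}s^{t+k}+1\le(32q)^{n(t+k)}. \tag{5}$$
By the first part of Lemma 1, we also have
$$P_{1:k}(y\mid y)\ge|\mathcal Y|^{-k}\qquad\text{for all }y\in\mathcal S. \tag{6}$$

The next lemma is the main step.

**Lemma 2.** *Let $y=(u;v)$ and $y'=(u';v')$ lie in $\mathcal Y$, with $P_{1:k}(y'\mid y)>0$. If*
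$$\langle u_i',v_j\rangle\equiv c_{ij}\pmod p\qquad\text{for all }(i,j)\in\mathcal E, \tag{7}$$
*then $y'=y$.*

*Proof.* Fix a path of positive probability from $y$ to $y'$. It avoids the absorbing state, so every collision on it has positive weight. Call a collision *active* if it changes the value of one of its particles. Suppose that some collision is active, and choose an active $(i,j)$ with $i+j$ maximal.

The later collisions of particle $u_i$ are the pairs $(i,j')$ with $j'>j$. They are inactive by maximality, so this particle leaves collision $(i,j)$ with its final value $u_i'$.

The earlier collisions of particle $v_j$ are the pairs $(i',j)$ with $j-i'<j-i$, that is, with $i'>i$. They are also inactive, so this particle enters collision $(i,j)$ with its initial value $v_j$.

Now (7) and the second part of Lemma 1 show that $(i,j)$ is inactive, a contradiction. So the path is constant. ∎

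**Lemma 3.** *If $I\subseteq\mathcal S$ and $P_{1:k}(y'\mid y)>0$ for all $y,y'\in I$, then $|I|\le4^{nt}$.*

*Proof.* Define a matrix over $\mathbb F_p$, indexed by $I\times I$, by
$$Q(y,y')=\prod_{(i,j)\in\mathcal E}\Big(1-\big(\langle u_i',v_j\rangle-c_{ij}\big)^{p-1}\Big).$$
By Fermat's little theorem, $Q(y,y')$ is one if (7) holds and zero otherwise. The diagonal entries are one because $I\subseteq\mathcal S$. The other entries are zero by Lemma 2. So $Q$ has rank $|I|$.

Each row of $Q$ is a polynomial in the $nt$ coordinates of $u'$, of degree at most $kt(p-1)\le nt$. Hence $|I|\le\binom{2nt}{nt}\le4^{nt}$. ∎

**Proof of Theorem 1.** The upper bound is Proposition 1. For the lower bound, let $\lambda=\log d$ and $q=\lfloor\lambda^{1/10}\rfloor$. Condition (3) reads $2kq^4\le4^{q^2}$, which holds for large $d$.

Let $t$ be the largest integer with $(32q)^{n(t+k)}\le d$. Since $n(k+1)\le4k^2q^2\le4\lambda^{13/15}$, we have
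$$nt\ge\frac{\lambda}{\log(32q)}-4\lambda^{13/15}. \tag{8}$$
In particular $t\ge1$. By (5) the chain has rank at most $d$, and $|\mathcal Y|\le d^2$.

Let $\rho$ be uniform on $\mathcal Y$, and let $\hat P$ satisfy (1) with $r$ latent variables. We may assume that $r\le d^2$. On rows in $\mathcal Y$, each entry of $\hat P$ differs from that of $P_{1:k}$ by at most $d^2\varepsilon\le d^{-4k-5}$. So (6) gives $\hat P(y\mid y)\ge d^{-2k}/2$ for every $y\in\mathcal S$. With $\theta=d^{-2k-2}/2$, the $r$ sets
$$I_z=\{y\in\mathcal S:\psi(z\mid y)\,\nu(y\mid z)\ge\theta\}$$
therefore cover $\mathcal S$. For $y,y'\in I_z$,
$$\hat P(y'\mid y)\ge\psi(z\mid y)\,\nu(y'\mid z)\ge\theta^2>d^{-4k-5},$$
and so $P_{1:k}(y'\mid y)>0$. Lemma 3 and (4) now give
$$r\ge|\mathcal S|\,4^{-nt}\ge(q/3)^{2nt}.$$
By (8), $\log r\ge2\lambda\,(1-O(1/\log\lambda))$. ∎

**Proof of Corollary 1.** Group the rows of $T^{(k)}$ by their last action. Each group is a product of two stochastic matrices of rank at most $d$: one for the first $k-1$ steps and one for the last step. Proposition 1 gives $d^2$ latent variables per group.

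For the lower bound, use the parameters above, but choose $t$ maximal subject to $(32q)^{n(t+k)}\le d^{1-4/\log q}$. Let $m=\lfloor\log_sK\rfloor$. Identify $s^m$ of the actions with $\mathcal B^m$, and let the others be duplicates. Append a register in $\mathcal B^m$ to the state. Under action $a$, it is redrawn independently and takes value $b$ with probability proportional to
$$\prod_{i=1}^m\mathbf 1\{\|a_i\|^2=\|b_i\|^2\}\;w\big(\|a_i\|^2-\langle a_i,b_i\rangle\big).$$
As in Lemma 1, this multiplies the rank by at most $2^{4nm}\le d^{4/\log q}$. So the MDP has rank at most $d$.

Consider the submatrix of $T^{(k)}$ with rows $(y,a)$, where $a$ is repeated, and columns $(y',b)$. Both indices range over $\mathcal S\times\mathcal B^m$, and the diagonal is positive. At any positive entry we have $\|a_i\|^2-\langle a_i,b_i\rangle=\frac12\|a_i-b_i\|^2$, and this is divisible by $p$ only if $a_i=b_i$.

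We may therefore repeat the proof of Lemma 3, with $Q$ multiplied by
$$\prod_{i=1}^m\Big(1-\big(\|a_i\|^2-\langle a_i,b_i\rangle\big)^{p-1}\Big).$$
It shows that each latent variable contributes to at most $4^{n(t+m)}$ diagonal entries. Hence
$$d_{\rm LV}(T^{(k)})\ge(q/3)^{2nt}(q/4)^{nm}\ge d^{\,2-O(1/\log\lambda)}\,(K/s)^{1-2/\log q}.$$
Since $\log s=O(\lambda^{8/15}\log\lambda)$, the claim follows. ∎

## Appendix C: Analysis at constant error

### C.1 The lower bound in Theorem 2

We first build a one-step operator of very low rank whose mass lies on a set with no dense submatrix.

**Lemma 4.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that the following holds for all large $s$. With $\ell=\lceil\log s\rceil$, there are an $s\times s$ stochastic matrix $N$ and a set $\mathcal G$ of its positions such that:*

1. *$\mathrm{rank}(N)\le(\log s)^{C_\delta}$.*
2. *Each row has mass at most $\delta$ outside $\mathcal G$, and each entry in $\mathcal G$ is at most $C_\delta/s$.*
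3. *Every $\ell\times\ell$ submatrix contains at most $\delta\ell^2$ positions of $\mathcal G$.*

*Proof.* Let $m=16\ell^3$. By Hoeffding's inequality for random sign vectors, there are unit vectors $e_1,\dots,e_s\in\mathbb R^m$ whose pairwise inner products are at most $1/(2\ell)$ in absolute value. The Gram matrix of any $\ell$ or fewer of them has all eigenvalues at least $1/2$.

Draw independent standard Gaussian vectors $g_1,\dots,g_s\in\mathbb R^m$, and put $\xi_{xy}=\langle e_x,g_y\rangle$. Define $\gamma$ by $(2\gamma)^\delta=1/16$, and let $\mathcal G=\{(x,y):|\xi_{xy}|\le\gamma\}$.

The columns of $\xi$ are independent. By the eigenvalue bound, any $\ell$ or fewer entries of one column have joint density at most one. So a fixed set $F$ of positions in an $\ell\times\ell$ submatrix lies in $\mathcal G$ with probability at most $(2\gamma)^{|F|}$. The third property therefore fails with probability at most
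$$s^{2\ell}\,2^{\ell^2}\,16^{-\ell^2}\le2^{-\ell^2}.$$

Polynomials are dense in Gaussian $L^2$. So there is a polynomial $f$, depending only on $\delta$, such that a standard Gaussian $\xi$ satisfies
$$\mathbb Ef(\xi)^2=1,\qquad \mathbb E\big[f(\xi)^2\mathbf 1\{|\xi|>\gamma\}\big]\le\delta/4 .$$
The entries in a row of $\xi$ are independent. By the fourth moment inequality, each row satisfies
$$\sum_yf(\xi_{xy})^2\ge\frac s2,\qquad\sum_{y:(x,y)\notin\mathcal G}f(\xi_{xy})^2\le\frac{\delta s}2$$
with probability $1-O(s^{-2})$. Fix an outcome for which these bounds hold in all rows and the third property holds.

Let $N(y\mid x)$ be proportional to $f(\xi_{xy})^2$. The second property follows because $f$ is bounded on $[-\gamma,\gamma]$. The rank is at most $(m+1)^{2\deg f}$, which gives the first. ∎

**Lemma 5.** *Let $k\ge1$ and let $\rho$ be uniform. Any $\hat P$ with $r$ latent variables has expected total variation distance at least*
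$$1-2k\delta-r\,(2C_\delta\ell/s)^k$$
*from $N^{\otimes k}$.*

*Proof.* The distance in question is the total variation distance between the joint laws of the input $x=(x_1,\dots,x_k)$ and the output $y=(y_1,\dots,y_k)$. Under $\hat P$, these are independent given the latent variable $z$.

Condition on $z$. Call a value of $x_i$ or $y_i$ *heavy* if its conditional probability exceeds $1/\ell$, and *light* otherwise. Each coordinate has at most $\ell$ heavy values. The light part of each marginal has entries at most $1/\ell$ and total mass at most one, so it is dominated by a mixture of uniform distributions on sets of size $\ell$. By the third property in Lemma 4, the probability that $x_i$ and $y_i$ are both light and $(x_i,y_i)\in\mathcal G$ is at most $\delta$.

Let $E_z$ be the set of pairs $(x,y)$ in which, for every $i$, either $x_i$ or $y_i$ is heavy. Then $|E_z|\le(2\ell s)^k$. Consider the event
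$$F=\{(x_i,y_i)\in\mathcal G\text{ for all }i\}\setminus\bigcup_zE_z .$$
Under $\hat P$, it has probability at most $k\delta$. Under $N^{\otimes k}$, the second property in Lemma 4 shows that it has probability at least $1-k\delta-r(2\ell s)^k(C_\delta/s^2)^k$. ∎

To finish, let each step of the chain map $(x_1,\dots,x_k)$ to $(x_2,\dots,x_k,y)$, where $y\sim N(\cdot\mid x_1)$. Each step has rank $s^{k-1}\mathrm{rank}(N)$, and $P_{1:k}=N^{\otimes k}$. Take
$$\delta=\frac{1-\varepsilon}{4k},\qquad s=\Big\lfloor\big(d/(\log d)^{C_\delta}\big)^{1/(k-1)}\Big\rfloor .$$
The rank is then at most $d$. By Lemma 5, error $\varepsilon$ requires $r\ge\frac{1-\varepsilon}2\big(s/(2C_\delta\ell)\big)^k$, which is the claimed bound. ∎

### C.2 The upper bound in Theorem 2

Let $x_0,\dots,x_k$ be a trajectory with $x_0\sim\rho$, and let $\rho_h$ be the law of $x_h$. Set
$$\delta=\frac13\Big(\varepsilon-\frac{j-1}{k-1}\Big)>0,\qquad B=\frac{2k}\delta,\qquad\Lambda=(B^{k+1}d)^{1/j},\qquad\Gamma=Bd\Lambda .$$

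**Choosing a step.** For $1\le h\le k$, define the likelihood ratios
$$L_h=\frac{P_{1:h}(x_h\mid x_0)}{\rho_h(x_h)},\qquad R_h=\frac{P_h(x_h\mid x_{h-1})}{\rho_h(x_h)}.$$
Bounding each numerator by the maximum of its column and applying Lemma 6 gives $\mathbb EL_h\le d$ and $\mathbb ER_h\le d$. Also $\mathbb E[1/L_k]\le1$, and
$$\mathbb E\frac{L_{h+1}}{L_h}\le\sum_{x_0,x_h,x_{h+1}}\rho(x_0)\,\rho_h(x_h)\,P_{h+1}(x_{h+1}\mid x_h)\,\frac{P_{1:h+1}(x_{h+1}\mid x_0)}{\rho_{h+1}(x_{h+1})}=1,$$
where the sum runs over the supports of the marginals.

By Markov's inequality, with probability at least $1-\delta$ we have $R_h\le Bd$ and $L_h/L_{h+1}\ge1/B$ for all relevant $h$, together with $L_k\ge1/B$. Since $L_1=R_1$, on this event
$$\prod_{h=1}^{k-1}\frac{L_h}{L_{h+1}}=\frac{L_1}{L_k}\le B^2d .$$
If $j$ of the factors exceeded $\Lambda$, the product would exceed $\Lambda^jB^{-(k-1)}=B^2d$. So on this event, at most $j-1$ of the variables $G_h=R_{h+1}L_h/L_{h+1}$ exceed $\Gamma$. Averaging over $h$, we find a step $1\le h\le k-1$ with
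$$\Pr[G_h>\Gamma]\le\frac{j-1}{k-1}+\delta. \tag{9}$$

**Subsampling that step.** Write $P=P_{1:h+1}$. Draw $\xi_1,\dots,\xi_r$ independently from $\rho_h$, and define
$$\tilde P(x'\mid x)=\frac1r\sum_{i=1}^r\frac{P_{1:h}(\xi_i\mid x)}{\rho_h(\xi_i)}\,P_{h+1}(x'\mid\xi_i).$$
Fix $(x,x')$ with $\rho(x)P(x'\mid x)>0$, and let
$$G(\xi)=\frac{P_{1:h}(\xi\mid x)\,P_{h+1}(x'\mid\xi)}{\rho_h(\xi)\,P(x'\mid x)}.$$
This is the density, relative to $\rho_h$, of the law of $x_h$ given $(x_0,x_{h+1})=(x,x')$. Under that conditioning, $G(x_h)=G_h$.

The ratio $\tilde P(x'\mid x)/P(x'\mid x)$ is the average of the $G(\xi_i)$. Under $\rho_h$, the truncation $G\,\mathbf 1\{G\le\Gamma\}$ has mean $\Pr[G_h\le\Gamma\mid x,x']$ and variance at most $\Gamma$. Therefore
$$\mathbb E\sum_{x,x'}\rho(x)\big(P(x'\mid x)-\tilde P(x'\mid x)\big)_+\le\Pr[G_h>\Gamma]+\sqrt{\Gamma/r}. \tag{10}$$

The row sums $Z(x)$ of $\tilde P$ have mean one on the support of $\rho$, and
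$$\mathbb E\sum_x\rho(x)\,|Z(x)-1|\le\sqrt{\mathbb EL_h/r}\le\sqrt{d/r}. \tag{11}$$
Obtain $\hat P$ by normalizing the rows of $\tilde P$, replacing any zero row by $P_{h+1}(\cdot\mid\xi_1)$. This changes row $x$ by $|Z(x)-1|$ in $\ell_1$, and $d_{\rm LV}(\hat P)\le r$.

Take $r=\lceil\Gamma/\delta^2\rceil=O(d^{1+1/j})$. By (9)–(11), some choice of the $\xi_i$ gives error at most $\frac{j-1}{k-1}+3\delta=\varepsilon$ relative to $P$. Multiplying on the right by the remaining transitions increases neither the error nor the number of latent variables. ∎

## Appendix D: An auxiliary lemma

The following standard fact comes from barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 6.** *Every stochastic matrix $P$ satisfies $\sum_{x'}\max_xP(x'\mid x)\le\mathrm{rank}(P)$.*

*Proof.* Among the bases of the row space that consist of rows, choose one of maximal volume. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Hence every row is bounded entrywise by their sum, which has total mass $\mathrm{rank}(P)$. ∎
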